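\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathcal Z}}
\def\U{{\mathcal U}}
\def\V{{\mathcal V}}
\def\K{{\mathcal K}}
\def\cH{{\mathcal H}}
\def\cE{{\mathcal E}}
\newcommand{\hX}{\hat{\mathcal X}}
\newcommand{\hZ}{\hat{\mathcal Z}}
\newcommand{\hV}{\hat{\mathcal V}}
\newcommand{\hth}{\hat\theta}
\newcommand{\hw}{\hat w}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
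\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Polynomial Convergence Rates of $\ell_1^p$-Regularized Kaczmarz Algorithms for Sparse Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized Kaczmarz algorithms reconstruct a sparse tensor while reading one slice of the measurements at a time. They are known to converge linearly, but the available rate constants are either unspecified or involve the worst column submatrix of the sensing operator. The latter can be exponentially ill conditioned even for an orthogonal projection. In this work, we prove an explicit global rate for the $\ell_1^p$-regularized algorithm of Henneberger and Qin, for every real $p\ge1$, in which that quantity is replaced by the strict complementarity margin of the solution. For $p=1$ the resulting iteration count is optimal up to an absolute constant, simultaneously in the dimension, the condition number, the margin, the regularization weight and the accuracy. We then show that exact recovery itself supplies the margin. For an arbitrary sensing tensor, an arbitrary support and random amplitudes, with high probability either the model fails to recover the sparse tensor or the algorithm finds it in polynomially many iterations per digit. The sensing tensor and the measurements are not perturbed, and no restricted isometry property is assumed. For $p>1$ this last statement uses a randomly drawn regularization weight.
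\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} solves a consistent linear system by correcting the current iterate with one equation at a time. For randomly sampled equations, Strohmer and Vershynin \cite{strohmer} showed that each digit of accuracy costs $O(\kappa^2)$ steps, where $\kappa$ is the ratio of the Frobenius norm to the smallest singular value. Block versions were analyzed in \cite{needell}. Adding a soft-thresholding step gives the sparse Kaczmarz method \cite{lorenz2014}, which selects the solution minimizing $\lambda\norm{\mathbf x}_1+\frac12\norm{\mathbf x}_2^2$.

These methods have been carried over to tensor equations under the t-product, both without regularization \cite{ma} and with it \cite{chen,du}. Henneberger and Qin \cite{hq} treated tensors of any order with the regularizer $\lambda\norm{\X}_1^p$ for integer $p$. Their main theorems state that the algorithm converges under cyclic control, and that under random control it converges linearly with factor $1-\nu t(1-t\rho/2)/\norm{\A}_F^2$. Here $t$ is the step size and $\rho$ is a constant of the t-product. The number $\nu>0$ comes from an admissibility assumption and is not estimated.

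The size of $\nu$ decides whether such a theorem gives a useful iteration count. To our knowledge, the best explicit global constant for general underdetermined systems is that of Sch\"opfer and Lorenz \cite{sl}, which rests on an estimate of Lai and Yin \cite{laiyin}. It concerns $p=1$ and reads
\begin{equation}\label{eq:old}
\nu=\tilde\sigma^2\,\frac{\mu}{\mu+2\lambda}.
\end{equation}
Here $\mu$ is the smallest modulus of a nonzero entry of the solution, and $\tilde\sigma$ is the smallest nonzero singular value among \emph{all} column submatrices. This Hoffman-type constant has no lower bound in terms of the dimensions and the singular values of the operator. For an ideal low-pass filter it is exponentially small (Section~\ref{sec:deconv}). Accelerated, momentum and extended variants \cite{tondji,winkler,dong}, and the recent framework \cite{leplat}, take an error bound of the same kind as their input. Rates based on restricted isometries are known for a different iteration, Kaczmarz with hard thresholding \cite{jeong}.

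In this paper we estimate $\nu$ through a margin $\eta$, which measures how fast the objective grows along the feasible set. The margin is a modulus of weak sharpness in the sense of \cite{burke}, applied to the linearized objective. Conditions of this type are known to give stability under noise \cite{grasmair,fadili} and fast restarted schemes for basis pursuit \cite{roulet}. A related replacement of Hoffman constants by quantities attached to the solution was obtained for restarted primal-dual methods in \cite{xiong}. Our analysis concerns the unmodified Kaczmarz iteration. It uses the fact that every iterate solves the model exactly for a different right-hand side, so that one can argue as in the stability theory of equality-constrained $\ell_1$ minimization \cite{woj}.

Our contributions are the following, where $n$ is the number of unknowns.
\begin{enumerate}
\item For all real $p\ge1$ and every instance with $\eta>0$, we give an explicit $\nu$ that does not involve $\tilde\sigma$. It yields linear rates under random and cyclic control. For $p=1$ and $t=1/\rho$, the expected number of random iterations needed for accuracy $\eps$ is
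\[
O\Big(\rho\kappa^2n\Big[\frac1{\eta^2}\Big(1+\ln\frac{2f(\hX)}{\eps^2}\Big)+\frac{\lambda}{\eta\mu}\Big]\Big),
\]
where $f(\hX)$ is the optimal value. In contrast with \eqref{eq:old}, the ratio $\lambda/\mu$ does not multiply the logarithm.
\item We prove a matching lower bound for the actual iterates when $p=1$.
\item We show that $1/\eta$ is polynomially bounded for all but a small fraction of the sparse tensors that the model recovers, whatever the sensing tensor. The fraction is measured in the unconditioned law of the amplitudes. Under the null space property we obtain a bound for every sparse tensor.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} recalls the algorithm. The main results are stated in Section~\ref{sec:conv} and extended in Section~\ref{sec:ext}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

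\section{Preliminaries}\label{sec:prelim}

Tensors are written in calligraphic letters, and $[n]=\{1,\dots,n\}$. We use the t-product $*_L$ of \cite{qin,hq}, built from a transform $L$ that is $\sqrt\rho$ times a unitary map, and we assume that products of real tensors are real. Let $\A\in\R^{n_1\times n_2\times n_3\times\cdots\times n_m}$ have nonzero horizontal slices $\A(i)$. The unknown $\X\in\R^{n_2\times l\times n_3\times\cdots\times n_m}$ has $n=n_2ln_3\cdots n_m$ entries, which we index by $j\in[n]$. Table~\ref{tab} lists further notation.

Only two properties of the product are needed \cite[Appendix A]{hq}. The adjoint of $\X\mapsto\A*_L\X$ is $\Y\mapsto\A^**_L\Y$, and
\begin{equation}\label{eq:rho}
\norm{\A(\tau)*_L\X}_F\le\sqrt\rho\,\norm{\A(\tau)}_F\norm{\X}_F
\end{equation}
for every slice or block of slices $\A(\tau)$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
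\textbf{Notation}&\textbf{Meaning}\\
\hline
$N(\A)$&kernel of $\X\mapsto\A*_L\X$\\
$R(\A)$, $P$&row space $N(\A)^\perp$ and the orthogonal projection onto it\\
$\sigma$&smallest nonzero singular value of $\X\mapsto\A*_L\X$\\
$\kappa$&$\norm{\A}_F/\sigma$\\
$\norm{\X}_1$, $\norm{\X}_\infty$&entrywise norms\\
$\X_S$&$\X$ with the entries outside $S\subset[n]$ set to zero\\
\hline
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

For $\lambda>0$ and real $p\ge1$, put $\psi(w)=\lambda w^p$ and
\[
f(\X)=\psi(\norm{\X}_1)+\tfrac12\norm{\X}_F^2 .
\]
This function is $1$-strongly convex, and
\begin{equation}\label{eq:subdiff}
\partial f(\X)=\X+\psi'(\norm{\X}_1)\,\partial\norm{\X}_1 .
\end{equation}
Its conjugate $f^*$ has a $1$-Lipschitz gradient, and $\X=\nabla f^*(\Z)$ if and only if $\Z\in\partial f(\X)$.

\section{The Algorithm}\label{sec:alg}

\subsection{Proximal Operator of \texorpdfstring{$\ell_1^p$}{l1p}}

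We have
\[
\nabla f^*(\Z)=\prox_{\lambda\norm{\cdot}_1^p}(\Z)=\argmin_\X\ \lambda\norm{\X}_1^p+\tfrac12\norm{\X-\Z}_F^2 .
\]
By \eqref{eq:subdiff}, this is soft thresholding at the level $\theta\ge0$ that solves $\theta=\psi'\big(\sum_j(|\Z_j|-\theta)_+\big)$. See \cite{prater} for its computation.

\begin{remark}
We always use the exact proximal operator. For $p>1$, the closed forms in \cite[Lemma 3.1]{hq} can differ from it when some entries are thresholded to zero. For $p=2$, $\lambda=1/2$ and $\Z=(3,0)$ they give $(2,0)$, whereas the minimizer is $(3/2,0)$.
\end{remark}

\subsection{Sparse Tensor Recovery}

For a consistent right-hand side $\B\ne0$, consider
\begin{equation}\label{eq:model}
\min_\X f(\X)\quad\text{s.t.}\quad\A*_L\X=\B .
\end{equation}
Algorithm~\ref{alg} is the method of \cite{hq} for this problem, started at zero. Under random control the indices are independent, and $i$ is drawn with probability $\norm{\A(i)}_F^2/\norm{\A}_F^2$.

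\begin{algorithm}[ht]
\caption{$\ell_1^p$-regularized Kaczmarz algorithm \cite{hq}}\label{alg}
\begin{algorithmic}
\State\textbf{Input:} $\A$, $\B$, $\lambda$, $p$, and a step size $t\in(0,2/\rho)$
\State\textbf{Initialize:} $\Z^{(0)}=\X^{(0)}=0$
\For{$k=0,1,\dots$}
\State select $i\in[n_1]$ by cyclic or random control
\State $\Z^{(k+1)}=\Z^{(k)}+t\,\A(i)^**_L\big(\B(i)-\A(i)*_L\X^{(k)}\big)/\norm{\A(i)}_F^2$
\State $\X^{(k+1)}=\prox_{\lambda\norm{\cdot}_1^p}(\Z^{(k+1)})$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\hX$ be the solution of \eqref{eq:model} and $S$ its support, and set
\[
\mu=\min_{j\in S}|\hX_j|,\qquad \hw=\norm{\hX}_1,\qquad \hth=\psi'(\hw),\qquad \chi=\psi''(\hw)=\frac{(p-1)\hth}{\hw}.
\]
For $p=1$ we have $\hth=\lambda$ and $\chi=0$. The directional derivative of $f$ is
\begin{equation}\label{eq:dir}
f'(\hX;\K)=\max_{\U\in\partial\norm{\hX}_1}\ip{\hX+\hth\U}{\K}
=\ip{\hX+\hth\sign(\hX)}{\K}+\hth\norm{\K_{S^c}}_1 .
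\end{equation}
Optimality of a feasible $\hX$ means that $f'(\hX;\K)\ge0$ on $N(\A)$. Equivalently, there is a \emph{certificate} $\hZ=\hX+\hth\hV\in R(\A)$ with $\hV\in\partial\norm{\hX}_1$.

\begin{definition}\label{def:margin}
Let $N_S=\{\K\in N(\A):\K_{S^c}=0\}$. The \textbf{margin} of \eqref{eq:model} is the largest $\eta\in[0,1]$ such that
\[
f'(\hX;\K)\ge\eta\,\hth\min_{\K_0\in N_S}\norm{\K-\K_0}_1\qquad\text{for all }\K\in N(\A).
\]
\end{definition}

The margin is positive under strict complementarity, and it can then be estimated from a single submatrix.

\begin{lemma}\label{lem:cert}
Suppose that some certificate satisfies $\norm{\hV_{S^c}}_\infty\le1-\zeta$ with $\zeta\in(0,1]$. Then $f'(\hX;\K)\ge\zeta\hth\norm{\K_{S^c}}_1$ on $N(\A)$. If $A$ is the matrix of $\X\mapsto\A*_L\X$, with columns $\mathbf a_j$, then
\[
\eta\ge\frac{\zeta}{1+\max_{j\notin S}\norm{A_S^\dagger\mathbf a_j}_1},
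\]
where an empty maximum is zero.
\end{lemma}

\begin{proof}
Subtracting $\ip{\hZ}{\K}=0$ from \eqref{eq:dir} gives the first claim. For the second, take $\K_0=\K_S-A_S^\dagger A_S\K_S\in N_S$. Then $\K-\K_0=\K_{S^c}-\sum_{j\notin S}\K_jA_S^\dagger\mathbf a_j$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Theorems~\ref{thm:rand} and \ref{thm:cyc} give the rates under random and cyclic control. Theorem~\ref{thm:lower} gives the matching lower bound, and Theorem~\ref{thm:generic} removes the hypothesis on the margin for recovered tensors. Write
\begin{equation}\label{eq:const}
\alpha=t\Big(1-\frac{t\rho}2\Big),\qquad
\Lambda=\frac{450p^2}{\eta^2}+12\chi,\qquad
\Gamma=\frac{800\,p\,\hth}{\eta\mu},\qquad
\nu=\frac{\sigma^2}{n\max\{\Lambda,\Gamma\}} .
\end{equation}
The numerical constants are not optimized. Let $T_\eps$ be the first index from which on all iterates satisfy $\norm{\X^{(k)}-\hX}_F\le\eps$.

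\begin{theorem}\label{thm:rand}
Let $p\ge1$ be real, $0<t<2/\rho$ and $\eta>0$. Under random control, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\E\norm{\X^{(k)}-\hX}_F^2\le2f(\hX)\Big(1-\frac{\nu\alpha}{\norm{\A}_F^2}\Big)^k\qquad(k\ge0),
\end{equation}
with $\nu$ as in \eqref{eq:const}. Moreover, for $0<\eps^2\le2f(\hX)$,
\begin{equation}\label{eq:count}
\E\,T_\eps\le\frac{n\kappa^2}{\alpha}\Big[\Lambda\Big(1+\ln\frac{2f(\hX)}{\eps^2}\Big)+2\Gamma\Big].
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:cyc}
Under the same hypotheses and cyclic control,
\[
\norm{\X^{(k)}-\hX}_F^2\le2f(\hX)\Big(1-\frac{\nu\alpha}{4n_1\norm{\A}_F^2}\Big)^{\lfloor k/n_1\rfloor}.
\]
The number of sweeps $\lceil T_\eps/n_1\rceil$ is at most $4n_1$ times the right-hand side of \eqref{eq:count}.
\end{theorem}

\begin{remark}
The prefactor in \eqref{eq:rate} is twice the initial Bregman distance. It cannot be replaced by $\norm{\hX-\X^{(0)}}_F^2$, as printed in \cite[Theorem 4.2]{hq}. For the scalar problem with $\A=\B=\lambda=p=t=1$, one has $\X^{(1)}=\X^{(0)}=0$.
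\end{remark}

For $p=1$, both terms in \eqref{eq:count} are needed. This is already so for matrices, that is, for $l=n_3=\dots=n_m=1$ and $\rho=1$.

\begin{theorem}\label{thm:lower}
Let $p=1$, $0<t\le1$, $n\ge3$, $\kappa^2\ge6$, $0<\eta_0\le1/15$ and $\lambda,\mu>0$. There is a problem \eqref{eq:model} with a $2\times n$ matrix, with these values of $\kappa,\lambda,\mu$ and with margin at least $\eta_0$, for which random control gives
\begin{equation}\label{eq:lower}
\E\,T_\eps\ge\frac{n\kappa^2}{2700\,t}\Big[\frac1{\eta_0^2}\ln\frac{5\eta_0\lambda}{3\eps}+\frac{2\lambda}{\eta_0\mu}\Big]
\qquad\text{for all }0<\eps<\min\{\mu,\eta_0\lambda\}.
\end{equation}
\end{theorem}

If in addition $\eps\le(\eta_0\lambda)^2/(2f(\hX))^{1/2}$, then
\[
1+\ln\frac{2f(\hX)}{\eps^2}\le4\ln\frac{5\eta_0\lambda}{3\eps}.
\]
Since $\alpha\ge t/2$, the bound \eqref{eq:count} is then attained on this problem up to an absolute factor.

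The margin of an individual problem can be arbitrarily small. The next theorem shows that a recovered sparse tensor rarely has a small margin. It makes no assumption on $\A$.

\begin{theorem}\label{thm:generic}
Fix any $\A$ and any set $S$ of $s\ge1$ positions. Let $\X^\natural$ vanish outside $S$. Let its entries on $S$ be independent, with values in $[-a,a]$ and densities bounded by $\phi$. Put $\B=\A*_L\X^\natural$. If $p=1$, let $\lambda>0$ be arbitrary. If $p>1$, let $\ln\lambda$ be uniform on an arbitrary interval of length one, independently of $\X^\natural$. For $\delta\in(0,1)$ set
\[
Q=\frac{s\phi}{\delta}\Big(a+\lambda p\norm{\X^\natural}_1^{p-1}\Big).
\]
Outside an event of probability at most $\delta\big(2+(p-1)\ln(2s\phi a/\delta)\big)$, one of the following holds.
\begin{enumerate}
\item $\X^\natural$ is not the solution of \eqref{eq:model}.
\item $\hX=\X^\natural$, $\eta\ge1/(4Q)$, $\hth/\mu\le2Q$, and $\max\{\Lambda,\Gamma\}\le10^4p^2Q^2$. In particular, under random control,
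\[
\E\norm{\X^{(k)}-\X^\natural}_F^2\le2f(\X^\natural)\Big(1-\frac{\alpha}{10^4p^2\,n\kappa^2Q^2}\Big)^k ,
\]
where the expectation is over the indices only.
\end{enumerate}
\end{theorem}

For instance, take $p=1$, $t=1/\rho$ and amplitudes uniform on $[-1,1]$. Outside an event of probability $2\delta$, a recovered tensor is computed in
\[
O\big(\rho\kappa^2\,n\,s^2(1+\lambda)^2\delta^{-2}\big)
\]
iterations per digit. If $s$ is smaller than the rank of the operator, these right-hand sides lie in a proper subspace of its range. Genericity theorems for full-dimensional perturbations, such as \cite{dl}, do not cover such data.

\section{Extensions}\label{sec:ext}

\subsection{Block Kaczmarz}

Partition $[n_1]$ into blocks $\tau_1,\dots,\tau_M$. In Algorithm~\ref{alg} and in the sampling probabilities, replace $\A(i),\B(i)$ by $\A(\tau_i),\B(\tau_i)$.

\begin{theorem}\label{thm:block}
Theorems~\ref{thm:rand} and \ref{thm:generic} hold unchanged for the block algorithm. Theorem~\ref{thm:cyc} holds with $M$ in place of $n_1$.
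\end{theorem}

The proofs in Appendix~\ref{app:rates} are written for blocks. In all of them $\rho$ may be any constant for which \eqref{eq:rho} holds on the blocks used.

\subsection{Uniform Recovery}

Under the null space property no randomness is needed. The exact recovery part of the next statement is known for $p=1$ \cite{laiyin}. We need the bound on the margin.

\begin{proposition}\label{prop:nsp}
Let $\X^\natural\ne0$ have support $S$, and let $\B=\A*_L\X^\natural$. Suppose that, for some $\zeta\in(0,1]$,
\begin{equation}\label{eq:nsp}
\norm{\K_S}_1\le\frac{1-\zeta}2\norm{\K}_1\qquad\text{for all }\K\in N(\A).
\end{equation}
If $\psi'(\norm{\X^\natural}_1)\ge\norm{\X^\natural}_\infty/\zeta$, then $\hX=\X^\natural$ and $\eta\ge\zeta/2$. Condition \eqref{eq:nsp} holds with $\zeta=r/n$ if $\ell_1$ minimization recovers every tensor with at most $|S|+r$ nonzero entries, where $1\le r\le n-|S|$.
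\end{proposition}

\begin{proof}
Let $\K\in N(\A)$ with $\norm{\K}_1=1$. By \eqref{eq:dir} at $\X^\natural$,
\[
\frac{f'(\X^\natural;\K)}{\psi'(\norm{\X^\natural}_1)}\ge1-(2+\zeta)\norm{\K_S}_1\ge\frac\zeta2 .
\]
This proves the first claim. For the second, let $S'$ consist of $S$ and the positions of the $r$ entries of $\K$ of largest modulus outside $S$. Recovery of all tensors supported on $S'$ forces $\norm{\K_{S'}}_1\le1/2$ \cite[Chapter 4]{fr}. Hence $\norm{\K_{S^c}}_1\ge1/2$ and $\norm{\K_S}_1+r/(2n)\le\norm{\K_{S'}}_1\le1/2$.
\end{proof}

Thus the purely qualitative assumption that basis pursuit recovers all $(s+1)$-sparse tensors gives $\eta\ge1/(2n)$ for every $s$-sparse tensor with $\hth\ge n\norm{\X^\natural}_\infty$.

\section{Examples}\label{sec:ex}

\subsection{Deconvolution}\label{sec:deconv}

This example separates \eqref{eq:const} from \eqref{eq:old} by an exponential factor. Let $n\ge8$ be a multiple of $4$ and let $L$ be the Fourier transform. Let $\A\in\R^{1\times1\times n}$ be the ideal low-pass filter that keeps the frequencies $|k|\le n/4$. The operator is an orthogonal projection, so $\sigma=1$. We index entries modulo $n$.

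Put $h=n/2$. Any $h+1$ consecutive columns are independent, by the Vandermonde determinant. The coefficient vector of $(1-z)^h$ has squared norm $\binom{2h}h\ge4^h/(2h+1)$. Its image has squared norm at most $2^h$, because $|1-z|^2\le2$ on the pass band. The constant \eqref{eq:old} is therefore at most
\[
\tilde\sigma^2\le(n+1)2^{-n/2}.
\]

Now take $p=1$ and $\lambda=8$. Let $S$ be the set of multiples of $4$, and let $\X^\natural$ have arbitrary entries in $[1,2]$ on $S$ and vanish elsewhere. The Fej\'er kernel
\[
F(j)=\Big|\frac4n\sum_{k=0}^{n/4-1}\exp(2\pi\mathrm ikj/n)\Big|^2
\]
lies in the pass band. It satisfies $F(0)=1$, vanishes on $S\setminus\{0\}$, and has $\sum_{i\in S}F(j-i)=1$ for all $j$. Hence
\[
\hZ_j=\sum_{i\in S}\X^\natural_iF(j-i)+4\big(1+\cos(\pi j/2)\big)
\]
defines an element of $R(\A)$ that equals $\X_j^\natural+8$ on $S$ and lies in $[0,6]$ elsewhere. So $\hX=\X^\natural$, and Lemma~\ref{lem:cert} applies with $\zeta=1/4$. Testing $\K\in N(\A)$ against $\sum_{i\in S}\sign(\K_i)F(\cdot-i)$ gives $\norm{\K_S}_1\le\norm{\K_{S^c}}_1$. Thus $\eta\ge1/8$, and \eqref{eq:const} gives
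\[
\nu\ge\frac1{51200\,n}.
\]

\subsection{Discussion}

\paragraph{Parameter Selection}
Changing $p$ while keeping the threshold $\hth$ fixed leaves $\hX$, $\eta$ and $\mu$ unchanged. Apart from powers of $p$, it affects our bounds only through $\chi$, and this term cannot be dropped. Take the single row $(1,\frac12,\dots,\frac12)$ with $n\ge2$, right-hand side $\mu$, and $\psi'(\mu)\ge2\mu$. Kernel elements satisfy $|\K_1|\le\frac12\sum_{j>1}|\K_j|$, so $\hX=(\mu,0,\dots,0)$ and $\eta\ge1/6$. Near the solution, the iterates are $(x,0,\dots,0)$ with $x+\psi'(x)=\Z_1$. Linearizing this scalar recursion gives the asymptotic contraction factor
\[
1-\frac{4t}{(n+3)(1+\chi)}.
\]

\paragraph{Scope}
Our constant does not improve \eqref{eq:old} on every instance. For an injective operator, for example, $\tilde\sigma=\sigma$ and \eqref{eq:old} is larger. When $\eta=0$ we give no estimate. Some $\nu>0$ still exists in that case by the general error bound in \cite{sl}, since $\partial f$ is calm at $\hX\ne0$ and $\partial f(\hX)$ is a polyhedron. Optimality of the dependence on $\eta$ and $\mu$ is proved only for $p=1$.

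\section{Conclusions and Future Works}\label{sec:con}

We have replaced the unspecified constant in the convergence theorem for the $\ell_1^p$-regularized Kaczmarz algorithm by an explicit one, for all real $p\ge1$. For $p=1$ this determines the worst-case iteration count up to an absolute factor. For typical recovered sparse tensors, the count depends on the sensing tensor only through its size and its ordinary condition number. It remains to find matching lower bounds for $p>1$, and to decide whether the loss of the factor $n_1$ in the number of cyclic sweeps can be reduced.

\appendix

\section{The Error Bound}\label{app:eb}

Let $\Z\in R(\A)$ and $\X=\nabla f^*(\Z)$. The Bregman distance to the solution is
\[
D(\Z)=f(\hX)-f(\X)-\ip{\Z}{\hX-\X}=f^*(\Z)-\ip{\Z}{\hX}+f(\hX).
\]
It satisfies $D(\Z)\ge\frac12\norm{\X-\hX}_F^2$ and $D(0)=f(\hX)$. Throughout this appendix,
\[
\cH=\X-\hX,\qquad\cE=P\cH,\qquad\K=\cH-\cE,\qquad d=\norm{\cE}_1,
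\]
\[
w=\norm{\X}_1,\qquad\Delta=w-\hw,\qquad\theta=\psi'(w).
\]
We write $\Z=\X+\theta\V$ with $\V\in\partial\norm{\X}_1$, and we fix a certificate $\hZ=\hX+\hth\hV$. Note that $(\theta-\hth)\Delta\ge0$ and
\begin{equation}\label{eq:dres}
d^2\le n\norm{\cE}_F^2\le\frac n{\sigma^2}\norm{\A*_L\X-\B}_F^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
We have
\begin{align}
(\theta-\hth)\Delta+f'(\hX;\K)&\le(\theta+\hth)d,\label{eq:b1}\\
D(\Z)&\le\tfrac12d^2+(\theta+\hth)d,\label{eq:b2}\\
|\Delta|&\le d+\hw\norm{\cH}_F/\hth.\label{eq:b3}
\end{align}
If $\theta>3\hth$, then $p>1$ and $\hw\le2(p-1)d$.
\end{lemma}

\begin{proof}
For every $\U\in\partial\norm{\hX}_1$, convexity gives
\begin{equation}\label{eq:sandwich}
\ip{\U}{\cH}\le\Delta\le\ip{\V}{\cH}.
\end{equation}
Since $\Z$ and $\cE$ are orthogonal to $\K$,
\begin{equation}\label{eq:VK}
\theta\ip{\V}{\K}=-\ip{\X}{\K}=-\ip{\hX}{\K}-\norm{\K}_F^2 .
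\end{equation}
Let $\U$ attain the maximum in \eqref{eq:dir}. Splitting $\cH=\K+\cE$, we get
\[
(\theta-\hth)\Delta\le\ip{\theta\V-\hth\U}{\cH}\le-f'(\hX;\K)-\norm{\K}_F^2+(\theta+\hth)d,
\]
which implies \eqref{eq:b1}.

By strong convexity, and because $\Z-\hZ\in R(\A)$,
\[
D(\Z)\le\ip{\Z-\hZ}{\cH}-\tfrac12\norm{\cH}_F^2
=\norm{\cE}_F^2+\ip{\theta\V-\hth\hV}{\cE}-\tfrac12\norm{\cH}_F^2 .
\]
This gives \eqref{eq:b2}, since $\norm{\cE}_F\le\min\{d,\norm{\cH}_F\}$.

If $\Delta\ge0$, then $\theta\ge\hth$, and \eqref{eq:sandwich} and \eqref{eq:VK} give $\Delta\le d+|\ip{\hX}{\K}|/\hth$. If $\Delta<0$, then $-\Delta\le-\ip{\hV}{\cH}\le d+\ip{\hX}{\K}/\hth$, because $\ip{\hZ}{\K}=0$. In both cases \eqref{eq:b3} follows from $|\ip{\hX}{\K}|\le\hw\norm{\cH}_F$.

Finally, let $\theta>3\hth$. Then $p>1$ and $\theta+\hth\le2(\theta-\hth)$. As $f'(\hX;\K)\ge0$, \eqref{eq:b1} gives $\Delta\le2d$. Also $(1+\Delta/\hw)^{p-1}>3$, so $(p-1)\Delta/\hw>\ln3>1$.
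\end{proof}

\begin{lemma}\label{lem:local}
Let $\eta>0$ and $d_0=\eta\mu/(100p)$. If $d\le d_0$, then $D(\Z)\le\Lambda d^2$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Assume in addition that $\norm{\cH}_F\le\mu/2$, and put $\omega=5d/\eta$. We show that
\begin{equation}\label{eq:step1}
\norm{\cH}_F\le6p\omega\le0.3\mu,\qquad D(\Z)\le18p^2\omega^2+12\chi d^2=\Lambda d^2 .
\end{equation}

Since $2(p-1)d<\mu\le\hw$, Lemma~\ref{lem:basic} gives $\theta\le3\hth$, and then $f'(\hX;\K)\le4\hth d$. By Definition~\ref{def:margin} there is $\K_0\in N_S$ with
\begin{equation}\label{eq:K0}
\norm{\cH-\K_0}_1\le d+4d/\eta\le\omega .
\end{equation}

On $S$, the entries of $\X$ have the signs of those of $\hX$ and at least half their modulus. Hence $\V_S=\hV_S$, $\Delta=\ip{\V}{\cH}$ and $w\ge\hw/2$. By the mean value theorem, $\theta-\hth=\gamma\Delta$ with $\gamma=\psi''(\xi)$ for some $\xi$ between $w$ and $\hw$. We claim that
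\begin{equation}\label{eq:gamma}
0\le\gamma\le3\chi,\qquad\text{and hence}\qquad\gamma\hw/\hth\le3(p-1).
\end{equation}
For $p\le2$ we have $\gamma\le\psi''(\hw/2)\le2\chi$. For $p>2$ and $\xi\le\hw$ we have $\gamma\le\chi$. For $p>2$ and $\xi>\hw$ we have $\gamma=(p-1)\psi'(\xi)/\xi\le(p-1)\theta/\hw\le3\chi$. This proves the claim. Convexity of $\psi$ now gives
\begin{equation}\label{eq:Dloc}
D(\Z)=\tfrac12\norm{\cH}_F^2+\psi(\hw)-\psi(w)+\theta\Delta\le\tfrac12\norm{\cH}_F^2+\gamma\Delta^2 .
\end{equation}

Let $\Pi$ be the orthogonal projection onto $N_S$. We have $\Pi\Z=\Pi\hZ=0$ and $\Pi\V=\Pi\hV=-\Pi\hX/\hth$. Applying $\Pi$ to $\Z-\hZ$ yields
\begin{equation}\label{eq:Pi}
\Pi(\cH+\gamma\Delta\V)=0,\qquad
\norm{\Pi\cH}_F\le\gamma|\Delta|\hw/\hth\le3(p-1)|\Delta| .
\end{equation}

Suppose first that $|\Delta|\le2d$. By \eqref{eq:K0} and \eqref{eq:Pi},
\[
\norm{\cH}_F\le\norm{\cH-\Pi\cH}_F+\norm{\Pi\cH}_F\le\omega+6(p-1)d\le6p\omega .
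\]
Also $\gamma\Delta^2\le12\chi d^2$, so \eqref{eq:step1} follows from \eqref{eq:Dloc}.

Suppose next that $|\Delta|>2d$. Then \eqref{eq:b3} gives $|\Delta|\le2\hw\norm{\cH}_F/\hth$, so $\gamma|\Delta|\le6(p-1)\norm{\cH}_F$ by \eqref{eq:gamma}. By \eqref{eq:Pi} and \eqref{eq:K0},
\[
\norm{\cH}_F^2+\gamma\Delta^2=\ip{\cH+\gamma\Delta\V}{\cH-\K_0}
\le(\norm{\cH}_F+\gamma|\Delta|)\,\omega\le6p\omega\norm{\cH}_F .
\]
Thus $\norm{\cH}_F\le6p\omega$, and \eqref{eq:Dloc} gives $D(\Z)\le6p\omega\norm{\cH}_F-\frac12\norm{\cH}_F^2\le18p^2\omega^2$. This proves \eqref{eq:step1}.

\emph{Step 2.} We remove the additional assumption. For $u\in[0,1]$, let $\X_u$ minimize $f$ on $\hX+u\cE+N(\A)$, and choose $\Z_u\in\partial f(\X_u)\cap R(\A)$. Then $\X_0=\hX$. Also $\X_1=\X$, because $\Z\in\partial f(\X)\cap R(\A)$. Since $f(\X_u)\le f(\hX+u\cE)$, the tensors $\X_u$ and $\Z_u$ are bounded. Strong convexity gives
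\[
\norm{\X_u-\X_v}_F^2\le\ip{\Z_u-\Z_v}{\X_u-\X_v}=(u-v)\ip{\Z_u-\Z_v}{\cE},
\]
so $u\mapsto\X_u$ is continuous. As $\norm{P(\X_u-\hX)}_1=ud\le d_0$, Step~1 applied to $\Z_u$ shows that $\norm{\X_u-\hX}_F$ never equals $\mu/2$. It vanishes at $u=0$, and therefore $\norm{\cH}_F<\mu/2$.
\end{proof}

\begin{proposition}\label{prop:eb}
Let $\eta>0$ and $\Z\in R(\A)$. If $p>1$, assume also that $D(\Z)\le f(\hX)$. Then
\begin{equation}\label{eq:dich}
D(\Z)\le\Lambda d^2\qquad\text{or}\qquad d\ge\max\{d_0,\,D(\Z)/(8\hth)\}.
\end{equation}
In particular, $\nu D(\Z)\le\norm{\A*_L\X-\B}_F^2$.
\end{proposition}

\begin{proof}
If $\theta>3\hth$, then $p>1$, and Lemma~\ref{lem:basic} gives
\[
D(\Z)\le f(\hX)\le\hw^2\Big(\frac12+\frac{\hth}{p\hw}\Big)\le\big(2(p-1)^2+4\chi\big)d^2\le\Lambda d^2 .
\]
Now suppose that $D(\Z)>\Lambda d^2$. Then $\theta\le3\hth$, and $d>d_0$ by Lemma~\ref{lem:local}. Since $\Lambda\ge1$, \eqref{eq:b2} gives $D(\Z)\le D(\Z)/2+4\hth d$. This proves \eqref{eq:dich}. In its second case, $D(\Z)\le8\hth d\le(8\hth/d_0)d^2=\Gamma d^2$. The last claim follows from \eqref{eq:dres}.
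\end{proof}

\section{Proofs of Theorems \ref{thm:rand}, \ref{thm:cyc} and \ref{thm:block}}\label{app:rates}

We work with $M$ blocks; single slices are the case $M=n_1$. Put $D_k=D(\Z^{(k)})$. If step $k$ uses the block $\tau$, let
\[
r_k=\norm{\A(\tau)*_L\X^{(k)}-\B(\tau)}_F/\norm{\A(\tau)}_F .
\]
By \eqref{eq:rho}, $\norm{\Z^{(k+1)}-\Z^{(k)}}_F\le t\sqrt\rho\,r_k$. The gradient of $D$ is $1$-Lipschitz and equals $\X^{(k)}-\hX$ at $\Z^{(k)}$. This gives the standard descent inequality \cite{lorenz2014,chen,hq}
\begin{equation}\label{eq:descent}
D_{k+1}\le D_k-tr_k^2+\tfrac12t^2\rho\,r_k^2=D_k-\alpha r_k^2 .
\end{equation}
So $D_k\le D_0=f(\hX)$. Since $\Z^{(k)}\in R(\A)$, Proposition~\ref{prop:eb} applies to every iterate.

\paragraph{Random control.}
Let $\E_k$ denote expectation conditional on the first $k$ indices. Averaging \eqref{eq:descent} gives
\begin{equation}\label{eq:drift}
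D_k-\E_kD_{k+1}\ge\frac{\alpha}{\norm{\A}_F^2}\norm{\A*_L\X^{(k)}-\B}_F^2 .
\end{equation}
With Proposition~\ref{prop:eb} and $\norm{\X^{(k)}-\hX}_F^2\le2D_k$, this proves \eqref{eq:rate}.

For \eqref{eq:count} we use a variable drift argument, as in \cite{johannsen}. Define
\[
g(u)=\frac{\Lambda}{\max\{u,\eps^2/2\}}+\frac1{\max\{d_0,u/(8\hth)\}^2},\qquad
\Phi(u)=\int_0^ug(v)\,\mathrm dv .
\]
The function $\Phi$ is increasing and concave. The second term of $g$ has integral $16\hth/d_0=2\Gamma$ over $(0,\infty)$, so
\[
\Phi(D_0)\le\Lambda\Big(1+\ln\frac{2f(\hX)}{\eps^2}\Big)+2\Gamma .
\]
Let $T$ be the first $k$ with $D_k\le\eps^2/2$. Since $D_k$ is nonincreasing, $T_\eps\le T$. On the event $k<T$, both cases of \eqref{eq:dich} give $g(D_k)d^2\ge1$ at $\Z^{(k)}$. By concavity, \eqref{eq:drift} and \eqref{eq:dres}, on this event
\[
\Phi(D_k)-\E_k\Phi(D_{k+1})\ge g(D_k)\,(D_k-\E_kD_{k+1})\ge\frac{\alpha}{n\kappa^2}.
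\]
The left-hand side is always nonnegative. Taking expectations and summing over $k$ gives $\alpha\,\E T/(n\kappa^2)\le\Phi(D_0)$, which proves \eqref{eq:count}.

\paragraph{Cyclic control.}
Consider a sweep that starts at step $k$ and uses $\tau_{i+1}$ at step $k+i$. The map $\nabla f^*$ is nonexpansive and $t\rho<2$. Hence, for $0\le i<M$,
\[
\frac{\norm{\A(\tau_{i+1})*_L\X^{(k)}-\B(\tau_{i+1})}_F}{\norm{\A(\tau_{i+1})}_F}
\le r_{k+i}+t\rho\sum_{j<i}r_{k+j}\le2\Big(M\sum_{j<M}r_{k+j}^2\Big)^{1/2}.
\]
Square, multiply by $\norm{\A(\tau_{i+1})}_F^2$, sum over $i$ and use \eqref{eq:descent}. This gives
\[
D_k-D_{k+M}\ge\frac{\alpha}{4M\norm{\A}_F^2}\norm{\A*_L\X^{(k)}-\B}_F^2 .
\]
This is \eqref{eq:drift} for the sequence of sweeps, with $\alpha/(4M)$ in place of $\alpha$. Both arguments above apply to that sequence, and monotonicity of $D_k$ covers the steps inside a sweep. \qed

\section{Proof of Theorem \ref{thm:lower}}

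\paragraph{The problem.}
Put $b=5\eta_0\le1/3$ and $c=(1+b)\lambda/(\lambda+\mu)\le4/3$. Take the rows
\[
\A(1)=(1,c,0,\dots,0),\qquad\A(2)=h\,(0,-2b,1,\dots,1),
\]
and $\B=(\mu,0)^T$. The factor $h>0$ is restricted by $\norm{\A(2)}_F\le\norm{\A(1)}_F$. It affects the iteration only through the probability $\pi_2$ of choosing row~2.

The cosine of the angle between the rows has modulus at most $2b\le2/3$. Thus $\norm{\A(2)}_F^2/3\le\sigma^2\le\norm{\A(2)}_F^2$, that is,
\begin{equation}\label{eq:pi}
1/\pi_2\le\kappa^2\le3/\pi_2 .
\end{equation}
As $h$ varies, $\pi_2$ ranges over $(0,1/2]$. By continuity, every value $\kappa^2\ge6$ is attained.

Let $\hX=(\mu,0,\dots,0)$ and $\K\in N(\A)$. Then $\K_1=-c\K_2$ and $v:=\sum_{j\ge3}|\K_j|\ge2b|\K_2|$. Therefore
\[
\frac{f'(\hX;\K)}\lambda=-(1+b)\K_2+|\K_2|+v\ge\frac v2,\qquad
\norm{\K}_1\le3|\K_2|+v\le\frac{5v}{2b}.
\]
So $\hX$ is the solution, and its margin is at least $b/5=\eta_0$.

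\paragraph{The iterates.}
Write $\Z=(y_1,\,cy_1-2by_2,\,y_2,\dots,y_2)$, and let $x_j$ be the entries of $\X$. We claim that at every step
\begin{equation}\label{eq:inv}
0\le y_1\le\lambda+\mu,\qquad0\le y_2<\lambda/2,\qquad x_1+cx_2\le\mu .
\end{equation}
This holds initially. Assume it holds, and put $u=b(\lambda-2y_2)\in(0,b\lambda]$. Then $x_j=0$ for $j\ge3$, and
\begin{equation}\label{eq:x12}
x_1=(y_1-\lambda)_+,\qquad x_2=\big(u-c(\lambda+\mu-y_1)\big)_+\le u .
\end{equation}
We also have $x_2\le\mu$. Indeed, either $u\le b\lambda\le\mu$, or $c>1$ and $cx_2\le\mu$.

A step with row~1 increases $y_1$ by $t(\mu-x_1-cx_2)/(1+c^2)$. It raises $x_1+cx_2$ by at most $t(\mu-x_1-cx_2)$. Since $t\le1$, the last inequality in \eqref{eq:inv} persists, and it implies $y_1\le\lambda+\mu$.

A step with row~2 increases $y_2$ by $2btx_2/(n-2+4b^2)$. It leaves $x_1$ unchanged and does not increase $x_2$. It lowers $u$ by
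\begin{equation}\label{eq:udec}
\beta x_2\le\beta\min\{u,\mu\},\qquad\beta=\frac{4b^2t}{n-2+4b^2}<\frac12 .
\end{equation}
So $u$ stays positive, and \eqref{eq:inv} is proved.

\paragraph{Counting steps.}
Let $G(u)=u/\mu+\ln u$. Steps with row~1 do not change $u$. By \eqref{eq:udec}, a step with row~2 lowers $G(u)$ by at most $\beta-\ln(1-\beta)\le3\beta$. Initially $u=b\lambda$.

If $\norm{\X-\hX}_F\le\eps<\mu$, then $x_1>0$ and $\lambda+\mu-y_1=\mu-x_1\le\eps$. By \eqref{eq:x12}, $u\le x_2+c\eps\le3\eps$. Since $\eps<\eta_0\lambda$, reaching this accuracy takes at least
\[
J=\frac{G(b\lambda)-G(3\eps)}{3\beta}
\ge\frac{n-2}{300\,t\,\eta_0^2}\Big[\frac{2\eta_0\lambda}\mu+\ln\frac{5\eta_0\lambda}{3\eps}\Big]
\]
steps with row~2. The first time at which the accuracy is reached is a stopping time and is at most $T_\eps$. Wald's identity gives $\pi_2\,\E T_\eps\ge J$. Now \eqref{eq:pi} and $n-2\ge n/3$ yield \eqref{eq:lower}. \qed

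\section{Proof of Theorem \ref{thm:generic}}

We show that recovery is membership in a convex set, and that a small margin occurs only near its boundary. Boundary layers of convex sets are used in a similar way in the smoothed analysis of linear programming \cite{dst}. Let
\[
C=\{\mathbf q\in\R^S:\ \ip{\mathbf q}{\K_S}+\norm{\K_{S^c}}_1\ge0\ \text{ for all }\K\in N(\A)\}.
\]
This set is closed and convex. For $\theta>0$ let $\mathbf q_\theta\in\R^S$ have the entries $\X_j^\natural/\theta+\sign(\X_j^\natural)$, and put $\theta^\natural=\psi'(\norm{\X^\natural}_1)$. Almost surely $\X^\natural$ has support $S$. By \eqref{eq:dir}, it then solves \eqref{eq:model} if and only if $\mathbf q_{\theta^\natural}\in C$.

\paragraph{A fixed threshold.}
Fix $\theta>0$ and put $h=\delta/(2s\phi\theta)$. Let $\mathbf e_1,\dots,\mathbf e_s$ be the coordinate vectors of $\R^S$. Define closed convex sets by
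\[
C_0=C,\qquad C_j=\{\mathbf q:\ \mathbf q+[-h,h]\,\mathbf e_j\subset C_{j-1}\}.
\]
A line parallel to $\mathbf e_j$ meets $C_{j-1}$ in an interval, so it meets $C_{j-1}\setminus C_j$ in a set of length at most $2h$. The entries of $\mathbf q_\theta$ are independent and have densities at most $\phi\theta$. Conditioning on all entries but one, we see that the event $\Omega_\theta=\{\mathbf q_\theta\in C\setminus C_s\}$ satisfies
\begin{equation}\label{eq:layer}
\mathbb P(\Omega_\theta)\le2sh\phi\theta=\delta .
\end{equation}

Suppose that $\mathbf q_\theta\in C_s$, so that $\mathbf q_\theta+[-h,h]^S\subset C$. For $\K\in N(\A)$ put $v(\K)=\ip{\mathbf q_\theta}{\K_S}+\norm{\K_{S^c}}_1$. The point $\mathbf q_\theta-h\sign(\K_S)$ lies in $C$, so $v(\K)\ge h\norm{\K_S}_1$. We have $\norm{\mathbf q_\theta}_\infty\le1+a/\theta$, and $2\phi a\ge1$ because a density integrates to one. Hence
\begin{equation}\label{eq:marg}
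\norm{\K}_1\le v(\K)+\Big(2+\frac a\theta\Big)\norm{\K_S}_1
\le\Big(1+\frac{2s\phi(2\theta+a)}\delta\Big)v(\K)
\le\frac{4s\phi(\theta+a)}{\delta}\,v(\K).
\end{equation}

\paragraph{The actual threshold.}
Let $\mu_0=\delta/(2s\phi)$, and let $\Omega'$ be the event that $|\X_j^\natural|\ge\mu_0$ for all $j\in S$. Its complement has probability at most $\delta$.

If $p=1$, then $\theta^\natural=\lambda$ is deterministic and \eqref{eq:layer} applies directly. If $p>1$, then on $\Omega'$ we have $s\mu_0\le\norm{\X^\natural}_1\le sa$. So $\ln\theta^\natural$ lies in a deterministic interval $I$ of length $1+(p-1)\ln(a/\mu_0)$. Given $\X^\natural$, it has density at most one. By Fubini's theorem and \eqref{eq:layer},
\[
\mathbb P(\Omega'\cap\Omega_{\theta^\natural})\le\int_I\mathbb P(\Omega_{\exp u})\,\mathrm du
\le\delta\Big(1+(p-1)\ln\frac{2s\phi a}\delta\Big).
\]
Thus, outside an event of the stated probability, $\Omega'$ holds and $\Omega_{\theta^\natural}$ fails.

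If in that case $\X^\natural$ is the solution, then $\hth=\theta^\natural$ and $\mathbf q_{\hth}\in C_s$. Since $f'(\hX;\K)=\hth\,v(\K)$, \eqref{eq:marg} gives $\eta\ge1/(4Q)$. Also $\hth/\mu\le\hth/\mu_0\le2Q$. As $Q\ge1/2$, we get $\chi\le2(p-1)Q\le4(p-1)Q^2$. Therefore
\[
\Lambda\le7200p^2Q^2+48(p-1)Q^2,\qquad\Gamma\le6400\,p\,Q^2 .
\]
Both are at most $10^4p^2Q^2$, and Theorem~\ref{thm:rand} completes the proof. \qed

\end{document}
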